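\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cLa}{\cL^{\mathrm{abs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lap}{Lap}
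\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tight Bounds for Private Isotonic Regression\\ with Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case excess empirical risk of differentially private (DP) isotonic regression with an arbitrary Lipschitz loss. For $n$ data points and a partially ordered set (poset) of size $N$ and width $w$, we give an $\eps$-DP algorithm whose expected excess risk is of order at most
\[
\min\left\{1,\ \frac{w}{\eps n}\left(\log\frac{2N}{w}+\log^2\Big(2+\frac{\min\{N,\eps n\}}{w}\Big)\right)\right\}.
\]
The previous bound, due to Ghazi, Kamath, Kumar and Manurangsi, has the product $\log N\cdot\log^2(\eps n)$ in place of this sum. We prove a matching lower bound for all $N,w,n$ and $\eps\le 1$, which also holds for approximate DP with small $\delta$. In particular, the squared logarithm is unavoidable even on a total order. The optimal algorithm runs in polynomial time when the width is bounded. A variant with exponent $5/2$ in place of $2$ runs in polynomial time on every poset.
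\end{abstract}

\section{Introduction}

Isotonic regression fits a monotone function to labeled data. It is a classical tool of order-restricted statistics~\cite{ayer,barlow} and a standard way to calibrate the scores of a classifier~\cite{zadrozny}. When the data describe individuals, one may require the fitted function to satisfy differential privacy (DP)~\cite{DMNS,DKMMN}. Ghazi, Kamath, Kumar and Manurangsi~\cite{GKKM} introduced this problem for general partial orders and general Lipschitz losses, and found its worst-case error up to logarithmic factors. In this paper we find it up to a constant factor.

We work in their setting. Let $(\cX,\le)$ be a finite poset with $N$ elements and width $w$, the size of its largest antichain. For $\cY\subseteq[0,1]$, write $\cF(\cX,\cY)$ for the set of monotone (order-preserving) functions from $\cX$ to $\cY$. A loss $\ell:[0,1]^2\to\R$ is \emph{$L$-Lipschitz} if $|\ell(v,y)-\ell(v',y)|\le L|v-v'|$ for all $v,v',y$. Convexity is not assumed.

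A dataset is a sequence $D=((x_i,y_i))_{i\in[n]}$ in $\cX\times[0,1]$, where $[n]=\{1,\dots,n\}$. Put
\[
\cLa(f;D):=\sum_{i\in[n]}\ell(f(x_i),y_i),\qquad \cL(f;D):=\cLa(f;D)/n .
\]
An isotonic regression algorithm outputs some $f\in\cF(\cX,[0,1])$. Its \emph{excess empirical risk} is $\cL(f;D)-\cL(f^*;D)$, where $f^*$ minimizes $\cL(\cdot\,;D)$ over $\cF(\cX,[0,1])$. This quantity never exceeds $L$.

\subsection{Our Results}

\paragraph{General Posets.}
The main theorem of~\cite{GKKM} gives an $\eps$-DP algorithm with expected excess empirical risk
\begin{equation}\label{eq:old}
O\left(\frac{L\cdot w\cdot\log N\cdot(1+\log^2(\eps n))}{\eps n}\right).
\end{equation}
The lower bounds in that paper are $\Omega((w+\log N)/(\eps n))$ for every poset and $\Omega(w\log N/(\eps n))$ for certain grids. They leave the factor $\log^2(\eps n)$ unexplained. We state our results in terms of
\[
\rho_p(N,w,n):=\min\left\{1,\ \frac{w}{\eps n}\left(\log\frac{2N}{w}+\log^p\Big(2+\frac{\min\{N,\eps n\}}{w}\Big)\right)\right\}.
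\]
Throughout, $\eps\in(0,1]$, $\log$ has base $2$, and all implied constants are absolute.

\begin{theorem}[Upper Bound]\label{thm:upper}
For every poset of size $N$ and width $w$ and every $L$-Lipschitz loss, some $\eps$-DP algorithm has expected excess empirical risk $O(L\cdot\rho_2(N,w,n))$ on every dataset of size $n$. It runs in time $(nN)^{O(1)}\cdot(2N/w)^{O(w)}$.
\end{theorem}

This improves~\eqref{eq:old} by at least a logarithmic factor when $N$ and $\eps n$ are polynomially related. It removes the whole factor $\log^2(\eps n)$ when $\log N\ge\log^2(\eps n)$. For a fixed poset it gives the rate $1/(\eps n)$, with no logarithm of $n$. No further improvement in terms of these parameters is possible.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a $1$-Lipschitz loss $\ell^\star$ with the following property. For all $N\ge w\ge1$ there is a poset of size $N$ and width $w$ such that, for all $n\ge1$, $\eps\in(0,1]$ and $0\le\delta\le0.01\,\eps w/N$, every $(\eps,\delta)$-DP algorithm for $\ell^\star$ has expected excess empirical risk $\Omega(\rho_2(N,w,n))$ on some dataset of size $n$.
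\end{theorem}

The loss $\ell^\star$ is not convex. Theorem~\ref{thm:lower} concerns the class of all Lipschitz losses, for which~\eqref{eq:old} was proved, and makes no claim about particular losses such as $\ell_1$ or $\ell_2^2$.

The algorithm behind~\eqref{eq:old} takes time exponential in the width, and~\cite{GKKM} asks whether it can be made faster. We obtain polynomial time with a bound that still improves on~\eqref{eq:old}.

\begin{theorem}[Polynomial Time]\label{thm:poly}
For every poset of size $N$ and width $w$ and every $L$-Lipschitz loss, some $\eps$-DP algorithm runs in time $(nN)^{O(1)}$ and has expected excess empirical risk $O(L\cdot\rho_{5/2}(N,w,n))$.
\end{theorem}

In running times, real arithmetic, evaluating $\ell$ and drawing a Laplace variable each have unit cost.

\paragraph{Totally Ordered Sets.}
The case $w=1$ contains the main ideas, and we treat it first.

\begin{theorem}\label{thm:chain}
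For a totally ordered set of size $m$ and any $L$-Lipschitz loss, some $\eps$-DP algorithm runs in time $(nm)^{O(1)}$ and has expected excess empirical risk
\[
O\left(L\cdot\frac{\log(2m)+\log^2(2+\min\{m,\eps n\})}{\eps n}\right).
\]
\end{theorem}

The risk bound continues to hold under any additional shape constraint on the output (Section~\ref{sec:ext}).

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the privacy tools. Section~\ref{sec:total} gives the algorithm and the lower bound for total orders, and Section~\ref{sec:posets} proves Theorems~\ref{thm:upper}--\ref{thm:poly}. Further related work is in Section~\ref{sec:related}, and open questions are in Section~\ref{sec:concl}.

\section{Background on Differential Privacy}\label{sec:prelim}

Two datasets of size $n$ are \emph{neighbors} if they differ in at most one position.

\begin{definition}[\cite{DMNS,DKMMN}]
An algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(D)\in A]\le e^{\eps}\Pr[\cM(D')\in A]+\delta$ for all neighbors $D,D'$ and all events $A$. It is \emph{$\eps$-DP} if this holds with $\delta=0$.
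\end{definition}

Post-processing preserves these parameters, and they add under adaptive composition~\cite{DR}. We write $\Lap(\lambda)$ for the distribution with density $e^{-|z|/\lambda}/(2\lambda)$.

\paragraph{Group Differential Privacy.}
If $\cM$ is $(\eps,\delta)$-DP and $D,D'$ differ in at most $r$ positions, iterating the definition gives
\begin{equation}\label{eq:group}
\Pr[\cM(D)\in A]\le e^{r\eps}\big(\Pr[\cM(D')\in A]+\delta/\eps\big).
\end{equation}

\paragraph{Objective Perturbation.}
Our algorithms minimize the empirical risk plus a random linear combination of features of the function. We isolate the property of the features that gives privacy.

\begin{definition}[Pinning Map]
Let $\cG$ be a finite nonempty set of functions from a set $Y$ to $[0,1]$. A map $\Phi:\cG\to\R^d$ is \emph{pinning} if for every $f\in\cG$ and $x\in Y$ there is $s_{f,x}\in\R^d$ with $\|s_{f,x}\|_1\le1$ and
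\[
\ip{s_{f,x}}{\Phi(f)-\Phi(g)}\ge|f(x)-g(x)|\qquad\text{for all }g\in\cG.
\]
For any map $\Phi:\cG\to\R^d$, let $\cost(\Phi):=\E\max_{g\in\cG}\ip{Z}{\Phi(g)}$, where $Z$ has independent $\Lap(1)$ coordinates.
\end{definition}

The proof of the next lemma shifts the noise by a vector that depends on the output. It follows the argument of Neel, Roth and Wu~\cite{NRW} for separator sets.

\begin{lemma}\label{lem:perturb}
Let $\Phi$ be pinning and let $\ell$ be $L$-Lipschitz with $L>0$. The mechanism
\[
\hat g:=\argmin_{g\in\cG}\ \Big(\cLa(g;D)-\frac{2L}{\eps}\ip{Z}{\Phi(g)}\Big)
\]
is $\eps$-DP, and $\E\,\cLa(\hat g;D)\le\min_{g\in\cG}\cLa(g;D)+\frac{2L}{\eps}\cost(\Phi)$.
\end{lemma}

\begin{proof}
A pinning map is injective, so the minimizer is almost surely unique. Fix $f\in\cG$, and let $D'$ be obtained from $D$ by replacing $(x,y)$ with $(x',y')$. For any $g$, consider the objective at $g$ minus the objective at $f$. Passing from $D$ to $D'$ lowers this difference by at most
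\[
L|f(x)-g(x)|+L|f(x')-g(x')|.
\]
Adding $s:=\frac\eps2(s_{f,x}+s_{f,x'})$ to $Z$ raises it by at least the same amount. So if $f$ is the unique minimizer for $(D,Z)$, it is the unique minimizer for $(D',Z+s)$. The vector $s$ does not depend on $Z$, and translating by it changes the density of $Z$ by a factor of at most $e^{\|s\|_1}\le e^\eps$. This proves privacy.

For any fixed $g$ we have $\cLa(\hat g;D)-\cLa(g;D)\le\frac{2L}{\eps}\ip{Z}{\Phi(\hat g)-\Phi(g)}$. Take expectations and use $\E Z=0$.
\end{proof}

We bound costs with a standard maximal inequality.

\begin{fact}\label{fact:max}
If each of $X_1,\dots,X_Q$, with $Q\ge2$, is a sum of $p$ independent $\Lap(1)$ variables, then $\E\max_iX_i=O(\sqrt{p\log Q}+\log Q)$. The $X_i$ need not be independent of each other.
\end{fact}

Indeed, for $0<\lambda\le1/2$ we have $\E e^{\lambda X_i}=(1-\lambda^2)^{-p}\le e^{2p\lambda^2}$. Hence $\E\max_iX_i\le(\ln Q)/\lambda+2p\lambda$, and we optimize over $\lambda$.

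\paragraph{Private Partitions.}
We shrink the domain with the partition mechanism of Dwork, Naor, Reingold and Rothblum~\cite{DNRR}. We include a proof of the form we need.

\begin{lemma}\label{lem:partition}
Suppose $\cX$ is partitioned into $h$ chains, each of size at most $M$. There is an $(\eps/2)$-DP polynomial-time algorithm that outputs a set $Y\subseteq\cX$ and a map $\pi:\cX\to Y$ such that $\E|Y|\le2h+\eps n$ and
\[
B:=\sup_{f\in\cF(\cX,[0,1])}\ \sum_{i\in[n]}|f(\pi(x_i))-f(x_i)|
\qquad\text{satisfies}\qquad \E B=O(h\log(2M)/\eps).
\]
\end{lemma}

\begin{proof}
Let $\lambda=16/\eps$ and $\theta=\lambda+2\lambda\ln(2M)$. For every $x$ draw independent $\eta_x\sim\Lap(\lambda)$ and $\eta'_x\sim\Lap(\lambda/2)$. Scan each chain upward, cutting it into segments. A segment that starts at $a$ ends at the first $x\ge a$ in the chain for which
\[
\#\{i: x_i\text{ lies in the chain and }a\le x_i\le x\}+\eta_x\ \ge\ \theta+\eta'_a ,
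\]
or at the top of the chain if there is no such $x$. Let $\pi$ send each element to the top of its segment, and let $Y$ be the image of $\pi$.

The scan of one segment is the \textsc{AboveThreshold} algorithm. For queries of sensitivity $1$, threshold noise $\Lap(2/\eps_0)$ and query noise $\Lap(4/\eps_0)$, its stopping position is $\eps_0$-DP~\cite[Theorem 3.23]{DR}. Here $\eps_0=\eps/4$. The probability of a given output is a product with one factor per segment, and each factor depends only on the data in that segment. Replacing a data point changes at most two factors, each by a ratio of at most $e^{\eps/4}$. This proves privacy.

At most $n/\lambda\le\eps n$ segments hold $\lambda$ or more data points. Any other segment, from $a$ to $x$ say, is the last in its chain or has $\max\{\eta_x,-\eta'_a\}>\lambda\ln(2M)$. Each of the at most $2M$ variables $\eta_x,-\eta'_a$ of a chain exceeds this value with probability at most $1/(4M)$, and each belongs to at most one segment. So $\E|Y|\le 2h+\eps n$.

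Finally, fix a chain and let $\eta^*$ be the largest absolute value of its noise variables. The stopping test fails just below the top of each segment, so at most $\theta+2\eta^*$ data points of a segment are moved by $\pi$. The increases of a monotone $f$ over the segments of the chain sum to at most $1$. The chain therefore contributes at most $\theta+2\eta^*$ to $B$, and this has expectation $O(\log(2M)/\eps)$.
\end{proof}

\section{DP Isotonic Regression over Total Orders}\label{sec:total}

In this section the domain is $[m]$ with its usual order.

\subsection{An Efficient Algorithm}\label{sec:alg}

The algorithm of~\cite{GKKM} fixes the binary digits of its output in $\log(\eps n)$ rounds. Every round gets an equal share of the privacy budget and pays $\log m$ to locate its thresholds. We choose all digits at once. To each dyadic range of values we attach noise that depends only on the smallest dyadic interval of the domain within which the function crosses that range. These intervals are nested as the range shrinks, so the price of locating a threshold is paid once over all scales.

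\paragraph{Notation.}
Fix integers $S\ge k\ge1$ with $K:=2^k>m$. Let $\Gamma_S:=\{0,2^{-S},2\cdot2^{-S},\dots,1\}$ and $\cG:=\cF([m],\Gamma_S)$. For $g\in\cG$ let $\bar g(x):=\lfloor Kg(x)\rfloor$. For $u\in[K]$ let $\alpha_g(u)$ be the least $x$ with $\bar g(x)\ge u$, or $m+1$ if there is none. Then $\alpha_g:[K]\to[K]$ is nondecreasing, and for $x\in[m]$,
\begin{equation}\label{eq:alpha}
\alpha_g(u)\le x\iff u\le\bar g(x).
\end{equation}
A \emph{dyadic interval} is a subset of $[K]$ of the form $\{i2^j+1,\dots,(i+1)2^j\}$. For $0\le x\le K$, the \emph{$x$-blocks} are the maximal dyadic intervals contained in $\{1,\dots,x\}$ or in $\{x+1,\dots,K\}$. They partition $[K]$. There are at most $k+1$ of them, because at most $k$ dyadic intervals contain both $x$ and $x+1$.

We first show that it suffices to pin the rounded function $\bar g$. Call $\Psi:\cG\to\R^d$ \emph{$\kappa$-coarse} if for every $f\in\cG$ and $x\in[m]$ there is $s$ with $\|s\|_1\le\kappa$ and
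\begin{equation}\label{eq:coarse}
\ip{s}{\Psi(f)-\Psi(g)}\ge|\bar f(x)-\bar g(x)|/K\qquad\text{for all }g\in\cG .
\end{equation}
For $x\in[m]$, $k\le t\le S$ and $0\le j\le2^t$, define
\[
\Xi_{x,t,j}(g):=(t-k+1)^2\,2^{-t}\cdot\ind\big[\lfloor2^tg(x)\rfloor=j\big].
\]

\begin{lemma}\label{lem:fine}
If $\Psi$ is $\kappa$-coarse, then the concatenation $\Phi:=(2\kappa\Psi,\,8\Xi)$ is pinning, and $\cost(\Phi)\le2\kappa\cost(\Psi)+O(k)$.
\end{lemma}

\begin{proof}
Fix $f$ and $x$, and take $s$ as in~\eqref{eq:coarse}. Let $s'$ have entry $2/(t-k+1)^2$ at $(x,t,\lfloor2^tf(x)\rfloor)$ for each $t$, and zeros elsewhere. Then $\|s'\|_1\le4$ and
\[
\ip{s'}{\Xi(f)-\Xi(g)}=\sum_{t=k}^S2^{1-t}\,\ind\big[\lfloor2^tf(x)\rfloor\ne\lfloor2^tg(x)\rfloor\big].
\]
Suppose $f(x)\ne g(x)$, and let $t$ be the first index with a nonzero term. If $t>k$, then $|f(x)-g(x)|\le2^{1-t}$. If $t=k$, then $|f(x)-g(x)|\le|\bar f(x)-\bar g(x)|/K+2^{-k}$. So $s_{f,x}:=(s/(2\kappa),\,s'/8)$ has the required property.

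By Fact~\ref{fact:max} with $p=1$, and since $m<2^k$,
\[
\cost(\Xi)\le m\sum_{t\ge k}(t-k+1)^2\,2^{-t}\cdot O(t)=O(k).
\]
Cost is subadditive under concatenation, which finishes the proof.
\end{proof}

We now define the main features. For a dyadic interval $J$, let $I_g(J)$ be the smallest dyadic interval containing $\alpha_g(J)$. For each pair $I,J$ of dyadic intervals put
\begin{equation}\label{eq:Psi}
\Psi_{I,J}(g):=\frac{|J|}{K}\cdot\ind[I_g(J)=I].
\end{equation}

\begin{lemma}\label{lem:cost}
The map~\eqref{eq:Psi} has $\cost(\Psi)=O(k)$.
\end{lemma}

\begin{proof}
We have
\[
\ip{Z}{\Psi(g)}=\frac1K\sum_{u\in[K]}\ \sum_{J\ni u}Z_{I_g(J),J}.
\]
Each inner sum consists of $k+1$ distinct coordinates of $Z$. As $J$ shrinks from $[K]$ to $\{u\}$, the intervals $I_g(J)$ are nested and end with $\{\alpha_g(u)\}$. The coordinates in the inner sum are thus determined by $u$, by $\alpha_g(u)$, and by the first $k$ values of $\log|I_g(J)|$, which form a nonincreasing sequence in $\{0,\dots,k\}$. Over all $g$ and $u$ there are at most $K^2\binom{2k}{k}\le16^k$ different inner sums. Their maximum bounds $\ip{Z}{\Psi(g)}$ for every $g$, and has expectation $O(k)$ by Fact~\ref{fact:max}.
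\end{proof}

\begin{lemma}\label{lem:pin}
The map~\eqref{eq:Psi} is $320k$-coarse.
\end{lemma}

\begin{proof}
Fix $f$ and $x$, and let $v=\bar f(x)$. Consider the disjoint intervals $A_0^+=\{v+1\}$, $A_0^-=\{v\}$ and, for $1\le j\le k$,
\[
A_j^+=\{v+2^{j-1}+1,\dots,v+2^j\},\qquad A_j^-=\{v-2^j+1,\dots,v-2^{j-1}\}.
\]
Each $A_j^\pm$ that lies in $[K]$ contains a dyadic interval of size at least $2^{j-2}$. Choose one such interval for each, and call the resulting family $\cJ$. Then $|\cJ|\le2k+2$.

For $J\in\cJ$, let $r_J$ be the number of $x$-blocks that meet $\alpha_f(J)$. As $u$ increases through $[K]$, the $x$-block containing $\alpha_f(u)$ changes at most $k$ times. The members of $\cJ$ are disjoint, so
\[
\sum_{J\in\cJ}r_J\le|\cJ|+k\le5k .
\]
Split each $J\in\cJ$ into $\min\{|J|,2^{\lceil\log(2r_J)\rceil}\}$ dyadic pieces of equal size. This gives at most $4\sum_Jr_J\le20k$ pieces in all. Call a piece \emph{good} if $\alpha_f$ maps it into a single $x$-block. At most $r_J-1$ pieces of $J$ fail to be good, and singletons are always good. Hence the good pieces cover at least half of each $J\in\cJ$.

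Let $s$ have entry $16$ at $(I_f(J'),J')$ for each good piece $J'$, and zeros elsewhere. Then $\|s\|_1\le320k$, and for every $g$,
\begin{equation}\label{eq:lost}
\ip{s}{\Psi(f)-\Psi(g)}=\frac{16}{K}\sum_{J'\text{ good}}|J'|\cdot\ind[I_g(J')\ne I_f(J')].
\end{equation}
Let $E$ be the set of $u$ for which exactly one of $\alpha_f(u),\alpha_g(u)$ is at most $x$. By~\eqref{eq:alpha}, $E$ is $\{v+1,\dots,\bar g(x)\}$ or $\{\bar g(x)+1,\dots,v\}$. If $E$ is empty then~\eqref{eq:coarse} is clear. Otherwise $E$ contains $A_j^+$ or $A_j^-$ for $j=\lfloor\log|E|\rfloor$, and so contains some $J\in\cJ$ with $|J|\ge|E|/8$.

Let $J'$ be a good piece of this $J$. The $x$-block containing $\alpha_f(J')$ is dyadic, so it contains $I_f(J')$. Since $J'\subseteq E$, the set $\alpha_g(J')$ is disjoint from that block. Therefore $I_g(J')\ne I_f(J')$. The right side of~\eqref{eq:lost} is thus at least $\frac{16}{K}\cdot\frac{|J|}{2}\ge|E|/K$, which is~\eqref{eq:coarse}.
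\end{proof}

Lemmas~\ref{lem:fine}--\ref{lem:pin} give a pinning map $\Phi$ with $\cost(\Phi)=O(k^2)$ for any chain with fewer than $2^k$ elements. Algorithm~\ref{alg:main} applies it after shrinking the domain.

\begin{algorithm}[ht]
\caption{DP isotonic regression by multiscale perturbation.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\cX=[m]$, dataset $D=((x_i,y_i))_{i\in[n]}$, privacy parameter $\eps$.
\STATE Obtain $Y$ and $\pi$ from Lemma~\ref{lem:partition} with $h=1$ and $M=m$.
\STATE $k\gets\lceil\log(|Y|+1)\rceil$ and $S\gets k+\lceil\log n\rceil$. Let $\Phi$ be the pinning map above on $\cF(Y,\Gamma_S)$.
\STATE $\tilde D\gets((\pi(x_i),y_i))_{i\in[n]}$. Draw $Z$ with independent $\Lap(1)$ coordinates.
\STATE $\hat g\gets\argmin_{g\in\cF(Y,\Gamma_S)}\big(\cLa(g;\tilde D)-\frac{4L}{\eps}\ip{Z}{\Phi(g)}\big)$.
\RETURN $\hat f$, where $\hat f(x):=\max\big(\{0\}\cup\{\hat g(x'):x'\in Y,\ x'\le x\}\big)$.
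\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
The output $\hat f$ is monotone and agrees with $\hat g$ on $Y$.

\paragraph{Privacy Analysis.}
Line 1 is $(\eps/2)$-DP. For fixed $Y$ and $\pi$, neighboring datasets $D$ give neighboring datasets $\tilde D$, so line 4 is $(\eps/2)$-DP by Lemma~\ref{lem:perturb}. The algorithm is $\eps$-DP by composition.

\paragraph{Utility Analysis.}
Let $g^*$ be the restriction of $f^*$ to $Y$, rounded down to $\Gamma_S$. With $B$ as in Lemma~\ref{lem:partition}, and since $2^S\ge n$,
\[
\cLa(\hat f;D)\le\cLa(\hat g;\tilde D)+LB,\qquad
\cLa(g^*;\tilde D)\le\cLa(f^*;D)+LB+L .
\]
Applying Lemma~\ref{lem:perturb} conditionally on $(Y,\pi)$ gives
\begin{equation}\label{eq:utility}
\E\,\cLa(\hat f;D)-\cLa(f^*;D)\le2L\,\E B+L+\frac{4L}{\eps}\,\E\cost(\Phi).
\end{equation}
Here $\E B=O(\log(2m)/\eps)$ and $\cost(\Phi)=O(k^2)$. For $1\le p\le3$ the function $z\mapsto\ln^p(e^2+z)$ is concave on $z\ge0$. Since $\E|Y|\le\min\{m,2+\eps n\}$, Jensen's inequality gives $\E k^2=O(\log^2(2+\min\{m,\eps n\}))$. The risk bound follows on dividing~\eqref{eq:utility} by $n$.

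\paragraph{Running Time.}
Only line 4 needs discussion. Describe $g$ by the sets $U_j:=\{x\in Y:g(x)\ge j2^{-S}\}$ for $j\in[2^S]$. These range over all decreasing sequences of up-sets (upward closed subsets) of $Y$. Any term of the form $\phi(g(x))$ equals
\begin{equation}\label{eq:layers}
\phi(0)+\sum_{j\in[2^S]}\big(\phi(j2^{-S})-\phi((j-1)2^{-S})\big)\,\ind[x\in U_j].
\end{equation}
The losses and the coordinates of $\Xi$ have this form. With $q:=2^{S-k}$, the value $\alpha_g(u)$ is determined by $U_{qu}$, and $I_g(J)$ is determined by $\alpha_g(\min J)$ and $\alpha_g(\max J)$. Up to a constant, the objective can therefore be written as
\[
\sum_{j\in[2^S]}c_j(U_j)+\sum_{J\text{ dyadic}}c_J(U_{q\min J},U_{q\max J}).
\]

For each $J$ and each value of the pair $(U_{q\min J},U_{q\max J})$, we tabulate the least possible sum of the terms $c_j$ with $q\min J\le j\le q\max J$ and $c_{J'}$ with $J'\subseteq J$. This is immediate for singletons. If $J$ has lower half $J_0$ and upper half $J_1$, we try all values of $U_{q\max J_0}$ and $U_{q\min J_1}$ and use the tables of the halves. The sets strictly between these two appear only in terms $c_j$, so a shortest-path computation optimizes them. The sets $U_j$ with $j<q$ are handled in the same way at the end. The total time is polynomial in $n$, $|Y|$, $2^S$ and the number of up-sets of $Y$. Here $2^S=O(nm)$, and a chain has $|Y|+1$ up-sets.
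\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lb}

Let $\phi_1,\phi_2,\dots$ enumerate the $1$-Lipschitz piecewise linear functions on $[0,1]$ whose graphs have finitely many vertices, all rational. Define $\ell^\star(v,1/j):=\phi_j(v)$, and $\ell^\star(v,y):=0$ for every other label $y$. We may then specify a data point as a pair $(x,\phi)$, which contributes $\phi(f(x))$ to $\cLa$. A \emph{blank} is a fixed data point with $\phi=0$.

Call a distribution on datasets of size $n$ \emph{$A$-hard} if every $(\eps,\delta)$-DP algorithm, run on a dataset $D$ drawn from it, outputs $f$ with $\E[\cLa(f;D)-\cLa(f^*;D)]\ge A$. We use this average-case notion because it adds up over disjoint chains. Throughout this subsection, $\delta\le0.01\,\eps/m$.

\begin{theorem}\label{thm:chainlb}
For the loss $\ell^\star$ and all $m,n\ge1$, there is an $\Omega(n\cdot\rho_2(m,1,n))$-hard distribution over $[m]$.
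\end{theorem}

The term $\log(2m)$ comes from the packing argument~\cite{HT} used in~\cite{GKKM}. We repeat it in average-case form.

\begin{lemma}\label{lem:packing}
There is an $\Omega(\min\{n,\log(2m)/\eps\})$-hard distribution.
\end{lemma}

\begin{proof}
Let $r=\min\{\lfloor n/2\rfloor,\lfloor\ln(m+1)/(4\eps)\rfloor\}$. All datasets below are padded with blanks and have optimal loss $0$.

If $r=0$, it suffices to be $\Omega(1)$-hard. Use one point, equally likely to be $(1,v\mapsto v)$ or $(1,v\mapsto1-v)$. Let $p_0=\Pr[f(1)>1/2]$ in the first case and $p_1=\Pr[f(1)\le1/2]$ in the second. Privacy gives $1-p_1\le e\,p_0+\delta$, so the expected loss is at least $(p_0+p_1)/4=\Omega(1)$.

If $r\ge1$, draw $j$ uniformly from $\{0,\dots,m\}$. Include $r$ copies of $(j,v\mapsto v)$ if $j\ge1$, and $r$ copies of $(j+1,v\mapsto1-v)$ if $j<m$. A monotone $f$ has loss at least $r/2$ unless $\#\{x:f(x)\le1/2\}=j$. Compare with the all-blank dataset using~\eqref{eq:group}, and average over $j$. The equality holds with probability at most
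\[
e^{2r\eps}\Big(\frac1{m+1}+\frac\delta\eps\Big)\le\sqrt{m+1}\,\Big(\frac1{m+1}+\frac{0.01}m\Big)<\frac34 .
\]
So the distribution is $(r/8)$-hard.
\end{proof}

The new ingredient is the squared logarithm.

\begin{lemma}\label{lem:square}
There is a constant $T_0$ such that, for every integer $T\ge T_0$ with $1000^T\le\min\{m,\eps n\}$, there is an $\Omega(T^2/\eps)$-hard distribution.
\end{lemma}

In outline, a fixed part of the dataset forces the output to encode a tree of binary decisions of depth $T$. One data point can then change the rewards of many decisions along a root-to-leaf path, each in a direction of its choice. Consequently, rewards of size about $T/\eps$ along a path can be resampled by changing about $T/\eps$ points. A private algorithm can then do little better than guessing, and loses $\Omega(T/\eps)$ per level on average.

\paragraph{The Tree.}
Since $m>6^T$, we may use the first $6^T+1$ elements of the chain and rename them $0,1,\dots,6^T$. The others carry no data and can be ignored.

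A \emph{cell} of depth $t\le T$ is a word $\omega=b_1c_1\cdots b_tc_t$ with bits $b_i\in\{0,1\}$ and digits $c_i\in\{0,1,2\}$. Its \emph{range} $R_\omega$ is the closed interval of length $3^{-t}$ with left endpoint $\sum_{i\le t}c_i3^{-i}$. If $t<T$, the words $\omega0$ and $\omega1$ are \emph{branches}, and they have the same depth and range as $\omega$. The ranges of the three children $\nu0,\nu1,\nu2$ of a branch $\nu$ are the thirds of $R_\nu$.

Cells of depth $T$ are \emph{leaves}, which we identify with $1,\dots,6^T$ in lexicographic order. The leaves extending a given word form an interval $\{p+1,\dots,p'\}$. The \emph{rise} of a monotone $f$ over that word is $[f(p),f(p')]$.

A \emph{strategy} $\beta$ assigns a bit to each non-leaf cell. It determines the \emph{active} words as follows. The empty word is active. If a non-leaf cell $\omega$ is active, so are the branch $\omega\beta(\omega)$ and its three children. Each digit string $c\in\{0,1,2\}^T$ belongs to exactly one active leaf $x_\beta(c)$. Define
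\[
f_\beta(x):=3^{-T}\cdot\#\{\text{active leaves}\le x\}.
\]
These functions have two properties.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \emph{The rise of $f_\beta$ over an active word $\omega$ is $R_\omega$.} Two active leaves first differ in a digit, so they are ordered as their digit strings are. Those that extend $\omega$ are exactly those whose digit string starts with that of $\omega$.
\item \emph{If a leaf $x$ extends an inactive word $\omega$, then $f_\beta(x)$ is not in the interior of $R_\omega$.} The shortest inactive prefix of $\omega$ is a branch of an active cell $\omega'$. All active leaves extending $\omega'$ lie in its other branch. By (i), $f_\beta(x)$ is an endpoint of $R_{\omega'}\supseteq R_\omega$.
\end{enumerate}

For a branch $\nu$, let $\psi_\nu$ be the continuous function that vanishes outside $R_\nu$, equals $|R_\nu|/3$ on the middle third of $R_\nu$, and has slopes $+1$ and $-1$ on the outer thirds. By (i) and (ii), for each leaf $x$ extending $\nu1$,
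\begin{equation}\label{eq:detect}
\psi_\nu(f_\beta(x))=\tfrac13|R_\nu|\cdot\ind[\nu\text{ is active}].
\end{equation}

\paragraph{Forcing the Tree Structure.}
For a non-leaf cell $\omega$, let $x_\omega$ be the last leaf extending $\omega0$. Let $\clip_R(v)$ be the point of the interval $R$ nearest to $v$. Define the penalty
\[
P(f):=\sum_{\text{leaves }x}\Big(\clip_{R_x}(f(x-1))-\clip_{R_x}(f(x))\Big)+\sum_{\text{non-leaf cells }\omega}\psi_{\omega0}(f(x_\omega)).
\]
This is the total loss of a fixed collection of at most $3\cdot6^T$ data points.

\begin{lemma}\label{lem:rigid}
We have $P(f_\beta)=-1$ for every strategy $\beta$. Every other monotone $f$ with values in $\{0,3^{-T},\dots,1\}$ has $P(f)\ge-1+3^{-T}$.
\end{lemma}

\begin{proof}
The first sum is minus the total length of the sets $[f(x-1),f(x)]\cap R_x$, so it is at least $-1$. The second sum is nonnegative. For $f=f_\beta$, the first sum is $-1$ by (i). Each term of the second sum vanishes, by (i) if $\omega0$ is active and by (ii) if it is not.

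For $f$ with values in the grid, $P(f)$ is a multiple of $3^{-T}$. It remains to show that $P(f)=-1$ forces $f=f_\beta$ for some $\beta$. If $P(f)=-1$, then the rise over the empty word is $[0,1]$, and the rise over each leaf $x$ is a point or a subset of $R_x$. It follows that the rise over any word is a point or a subset of its range. Also, $f(x_\omega)$ is never in the interior of $R_\omega$.

Suppose the rise over a non-leaf cell $\omega$ is $R_\omega$. Then $f(x_\omega)$ is an endpoint of $R_\omega$, so the rise over one branch $\omega b$ is all of $R_\omega$. Set $\beta(\omega)=b$. The rises over the three children of $\omega b$ cover $R_\omega$, and each is a point or lies in its own third. So each equals that third. Continuing from the root, we obtain a strategy for which $f$ increases by $3^{-T}$ at each of the $3^T$ active leaves. Hence $f=f_\beta$.
\end{proof}

\paragraph{Rewards.}
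For a leaf $x$, let $\cB(x)$ be the set of branches $\nu$ such that $x$ extends $\nu1$. Its size is the number of digits of $x$ equal to $1$. A \emph{probe} is a pair $\tau=(x,a)$, where $x$ is a leaf and $a$ is a vector indexed by the branches, with entries in $\{-1,0,1\}$ and support in $\cB(x)$. There are at most $18^T$ probes, and we write $a^\tau$ for the vector of $\tau$. We identify a probe with the data point
\[
\Big(x,\ -\sum_{\nu\in\cB(x)}a_\nu\psi_\nu\Big).
\]
Its loss is $1$-Lipschitz. Indeed, if $\nu'\in\cB(x)$ is deeper than $\nu\in\cB(x)$, then $\psi_\nu$ is constant on $R_{\nu'}$, so the summands have nonzero slopes on non-overlapping intervals. By~\eqref{eq:detect}, the loss of the probe at $f_\beta$ is $-G_a(\beta)$, where for any vector $\xi$ indexed by the branches,
\begin{equation}\label{eq:gain}
G_\xi(\beta):=\sum_{\text{active branches }\nu}\tfrac13|R_\nu|\,\xi_\nu=\E_{c}\sum_{\nu\in\cB(x_\beta(c))}\xi_\nu .
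\end{equation}
Here $c$ is uniform in $\{0,1,2\}^T$. The second equality holds because an active branch of depth $t$ lies in $\cB(x_\beta(c))$ with probability $3^{-t-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $r=\lfloor T/(2304\,\eps)\rfloor$, which is $\Omega(T/\eps)$ once $T_0\ge2304$. Let $n_0=r(T+2)36^T$ and $\Lambda=3^Tn_0$.

\emph{The distribution.} Independently, draw a uniform bit $\xi_\nu$ for each branch and a uniform $\mu_\tau\in\{0,\dots,2^T-1\}$ for each probe. Put $z:=\xi-\sum_\tau\mu_\tau a^\tau$. The dataset $D(\xi,\mu)$ has three parts, each in its own reserved positions. All unused positions hold blanks.
\begin{enumerate}[leftmargin=8mm]
\item Each probe $\tau$ has $r2^T$ positions, the first $r\mu_\tau$ of which hold copies of $\tau$.
\item For each branch $\nu$ there are $r|z_\nu|$ copies of the probe $(x,\sign(z_\nu)e_\nu)$, where $x$ is the first leaf extending $\nu1$ and $e_\nu$ is a standard basis vector. These are listed in a fixed order. As $\|z\|_1\le6^T+T\cdot36^T$, it suffices to reserve $r(T+1)36^T$ positions.
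\item There are $\Lambda$ copies of the data points that define $P$.
\end{enumerate}
The first two parts use at most $n_0$ positions. All three use at most $4r(T+2)648^T$, which is at most $1000^T/\eps\le n$ when $T_0$ is large. Since $G_\xi$ is linear in $\xi$,
\begin{equation}\label{eq:value}
\cLa(f_\beta;D(\xi,\mu))=-\Lambda-r\,G_\xi(\beta).
\end{equation}

\emph{Reduction to strategies.} Let $f$ be the output of an $(\eps,\delta)$-DP algorithm. Replace it by $3^{-T}\lfloor3^Tf+\zeta\rfloor$, for a single uniform $\zeta\in[0,1)$. The result is monotone. Its expected loss is the same, because every loss in the dataset is linear between consecutive multiples of $3^{-T}$. If the result is not of the form $f_\beta$, replace it by a fixed function of that form. By Lemma~\ref{lem:rigid} this lowers the loss of the third part by at least $3^{-T}\Lambda=n_0$, and it raises the loss of the first two parts by at most $n_0$. We obtain an $(\eps,\delta)$-DP strategy $\hat\beta$. By~\eqref{eq:value}, the original algorithm satisfies
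\begin{equation}\label{eq:excess}
\E[\cLa(f;D)-\cLa(f^*;D)]\ge r\Big(\E\max_\beta G_\xi(\beta)-\E\,G_\xi(\hat\beta)\Big).
\end{equation}

\emph{The best strategy.} At each cell, choose a branch with $\xi_\nu=1$ if there is one. The $3^t$ active cells of depth $t$ are determined by the bits of smaller depth. Each therefore contributes $\frac34\cdot3^{-t-1}$ to $G_\xi$ in expectation. Summing over $0\le t<T$ gives $\E\max_\beta G_\xi(\beta)\ge T/4$.

\emph{The private strategy.} Fix $c\in\{0,1,2\}^T$, let $q$ be its number of ones, and put $X:=x_{\hat\beta}(c)$. Let $x$ be one of the $2^T$ leaves with digit string $c$. Write $\xi^x\in\{0,1\}^q$ for the restriction of $\xi$ to $\cB(x)$.

Take $a,a'\in\{0,1\}^q$, and let $\tau$ be the probe $(x,a'-a)$, extended by zeros outside $\cB(x)$. Consider the map
\[
(\xi,\mu)\mapsto(\xi+a^\tau,\ \mu+e_\tau).
\]
It sends the outcomes with $\xi^x=a$ and $\mu_\tau<2^T-1$ injectively to outcomes with $\xi^x=a'$. It preserves $z$, so it changes only $r$ positions of the dataset. All outcomes are equally likely, and the excluded event $\mu_\tau=2^T-1$ has probability $2^{-T}$ and is independent of $\xi$. So~\eqref{eq:group} gives
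\[
\Pr[X=x\mid\xi^x=a]\le2^{-T}+e^{r\eps}\big(\Pr[X=x\mid\xi^x=a']+\delta/\eps\big).
\]
Averaging over $a'$ and using $\delta/\eps\le2^{-T}$,
\[
\Pr[X=x\mid\xi^x=a]\le e^{r\eps}\big(\Pr[X=x]+2^{1-T}\big).
\]
By Hoeffding's inequality and $q\le T$, at most an $e^{-T/1152}$ fraction of the vectors $a$ have more than $q/2+T/48$ ones. Multiply the last display by $2^{-q}$, and sum over these $a$ and over the $2^T$ choices of $x$. For $T_0$ large enough, this gives
\[
\Pr\Big[\sum_{\nu\in\cB(X)}\xi_\nu>\frac q2+\frac T{48}\Big]\le3e^{r\eps-T/1152}\le3e^{-T/2304}\le\frac1{48}.
\]
The sum never exceeds $T$, so its expectation is at most $q/2+T/24$. The average of $q$ over $c$ is $T/3$. By~\eqref{eq:gain}, $\E\,G_\xi(\hat\beta)\le T/6+T/24$.

The right side of~\eqref{eq:excess} is therefore at least $rT/24=\Omega(T^2/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chainlb}]
If $\min\{m,\eps n\}<1000^{T_0}$, the squared logarithm in $\rho_2(m,1,n)$ is $O(1)$, and Lemma~\ref{lem:packing} suffices. Otherwise, apply Lemma~\ref{lem:square} with $T=\lfloor\log_{1000}\min\{m,\eps n\}\rfloor$, and use the harder of the two distributions.
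\end{proof}

\subsection{Extensions}\label{sec:ext}

Ghazi et al.~\cite{GKKM} also treat outputs that must be piecewise constant, piecewise linear, Lipschitz, convex or concave, adapting their recursion to each constraint. Our risk bound holds for every nonempty public class $\cH\subseteq\cF([m],[0,1])$, with the output in $\cH$ and the excess risk measured against the infimum over $\cH$.

To see this, minimize in line 4 only over the restrictions to $Y$ of members of $\cH$, rounded down to $\Gamma_S$. On this subset $\Phi$ is still pinning, and its cost is no larger. Output a member of $\cH$ whose rounded restriction is $\hat g$, chosen as a function of $(Y,\hat g)$ alone. Then~\eqref{eq:utility} holds against any comparator in $\cH$, with one more additive $L$. The same modification applies to the algorithm of the next section. We claim no running time for general $\cH$.

\section{DP Isotonic Regression over General Posets}\label{sec:posets}

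By Dilworth's theorem~\cite{Dilworth}, a poset of width $w$ has a partition into $w$ chains $C_1,\dots,C_w$. One can be found in polynomial time by bipartite matching~\cite{Fulkerson}. Fix such a partition.

Any nonempty $Y\subseteq\cX$ then has a \emph{balanced partition} into at most $2w$ chains of size at most $\lceil|Y|/w\rceil$. To obtain it, cut each $Y\cap C_i$ into pieces of that size and at most one smaller remainder.

\subsection{An Algorithm}

A pinning inequality involves the function at a single point, so it can be certified within the chain containing that point. Relations between different chains only remove competitors $g$. We may therefore perturb each chain separately.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We change the first two lines of Algorithm~\ref{alg:main}. In line 1, apply Lemma~\ref{lem:partition} to the balanced partition of $\cX$. Then
\[
\E B=O\big(w\log(2N/w)/\eps\big),\qquad \E|Y|\le\min\{N,\,4w+\eps n\}.
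\]
In line 2, let $Y_1,\dots,Y_h$ be the balanced partition of $Y$. Take $k=\lceil\log(\lceil|Y|/w\rceil+1)\rceil$ and $S=k+\lceil\log n\rceil$. Let $\Phi_i$ be the pinning map of Section~\ref{sec:alg} for the chain $Y_i$ with these $k$ and $S$, and set
\[
\Phi(g):=\big(\Phi_1(g|_{Y_1}),\dots,\Phi_h(g|_{Y_h})\big).
\]

\paragraph{Privacy Analysis.}
The map $\Phi$ is pinning on $\cF(Y,\Gamma_S)$: for $x\in Y_i$, pad the vector supplied by $\Phi_i$ with zeros. Privacy follows as for Theorem~\ref{thm:chain}.

\paragraph{Utility Analysis.}
The derivation of~\eqref{eq:utility} did not use that the order is total. We have $\cost(\Phi)\le\sum_i\cost(\Phi_i)=O(wk^2)$. As before, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E k^p=O\big(\log^p(2+\min\{N,\eps n\}/w)\big)\qquad(1\le p\le3).
\end{equation}
Substitute into~\eqref{eq:utility} with $p=2$ and divide by $n$. Together with the trivial bound $L$, this gives $O(L\cdot\rho_2(N,w,n))$.

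\paragraph{Running Time.}
All chains use the same $k$ and $S$, so the dynamic program of Section~\ref{sec:alg} applies unchanged. An up-set of $Y$ meets each $Y\cap C_i$ in a final segment. Hence the up-sets can be listed by checking at most $\prod_i(|C_i|+1)\le(1+N/w)^w$ candidates. Since $2^S=O(nN)$, the stated running time follows.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cX$ be a disjoint union of $w$ mutually incomparable chains, with $N$ elements in total and at least $m:=\lfloor N/w\rfloor$ in each. Note that $\delta\le0.01\,\eps/m$.

Suppose first that $n\ge w$, and let $n'=\lfloor n/w\rfloor$. On the first $m$ elements of each chain, independently draw a dataset of size $n'$ from the distribution of Theorem~\ref{thm:chainlb}. Concatenate these datasets and pad with blanks. The unnormalized excess risk is the sum of those on the individual chains.

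Let $\cM$ be an $(\eps,\delta)$-DP algorithm for $\cX$. It yields an $(\eps,\delta)$-DP algorithm for any one chain: sample the data of the other chains, run $\cM$, and restrict its output. So every chain contributes $\Omega(n'\rho_2(m,1,n'))$ in expectation. Since $m\ge N/(2w)$ and $n'\ge n/(2w)$, the total is $\Omega(n\,\rho_2(N,w,n))$.

If $n<w$, use $n$ of the chains with $n'=1$ in each. The same argument gives a total of $\Omega(n)$. In both cases some fixed dataset is at least as hard as the average.
\end{proof}

Every poset contains a chain of $\lfloor N/w\rfloor$ elements, and monotone functions on that chain extend to the whole poset. Theorem~\ref{thm:chainlb} thus also shows that Theorem~\ref{thm:upper} is tight for $\ell^\star$ on \emph{every} poset of bounded width.

\subsection{A Polynomial-Time Algorithm}

Call a function of $g$ \emph{separable} if it has the form $\sum_x\phi_x(g(x))$. The features~\eqref{eq:Psi} couple pairs of thresholds, which is why we needed a dynamic program. We now replace them with separable features, at the price of a factor $\sqrt k$ in the cost. In the notation of Section~\ref{sec:alg}, define for dyadic $I,J$
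\[
\Psi'_{I,J}(g):=\frac1K\cdot\#\{u\in J:\alpha_g(u)\in I\}.
\]

\begin{lemma}\label{lem:separable}
The coordinates of $\Psi'$ are separable, $\Psi'$ is $(2k+1)$-coarse, and $\cost(\Psi')=O(k^{3/2})$.
\end{lemma}

\begin{proof}
Set $\bar g(0)=0$ and $\bar g(x)=K$ for $x>m$, so that~\eqref{eq:alpha} holds for $0\le x\le K$. For $I=\{p+1,\dots,p'\}$ we have
\[
\ind[\alpha_g(u)\in I]=\ind[\bar g(p')\ge u]-\ind[\bar g(p)\ge u].
\]
This proves separability.

Fix $f$ and $x$, and let $v=\bar f(x)$. The products of an $x$-block with a $v$-block partition $[K]^2$. Since $\alpha_f$ is nondecreasing, the points $(\alpha_f(u),u)$ meet at most $2k+1$ of these rectangles. Let $s$ be the indicator vector of the rectangles they meet, and let $W$ be the union of those rectangles. Then
\[
K\ip{s}{\Psi'(g)}=\#\{u:(\alpha_g(u),u)\in W\},
\]
which equals $K$ when $g=f$. By~\eqref{eq:alpha}, every $(x',u)\in W$ satisfies $x'\le x\iff u\le v$. The point $(\alpha_g(u),u)$ violates this equivalence for exactly $|\bar g(x)-v|$ values of $u$. This proves~\eqref{eq:coarse}.

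Finally,
\[
\ip{Z}{\Psi'(g)}=\frac1K\sum_{u\in[K]}\ \sum_{I\ni\alpha_g(u),\,J\ni u}Z_{I,J}\ \le\ \max_{(x',u)\in[K]^2}\ \sum_{I\ni x',\,J\ni u}Z_{I,J}.
\]
Apply Fact~\ref{fact:max} with $Q=4^k$ and $p=(k+1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Use the algorithm of Theorem~\ref{thm:upper}, with each $\Phi_i$ obtained by applying Lemma~\ref{lem:fine} to $\Psi'$. Each $\Phi_i$ is pinning and has cost $O(k^{5/2})$. Privacy is unchanged, and the risk bound follows from~\eqref{eq:utility} and~\eqref{eq:jensen} with $p=5/2$.

The objective in line 4 is now separable. Form the directed graph on $Y\times[2^S]$ with arcs $(x,j)\to(x',j)$ for $x<x'$ and $(x,j)\to(x,j-1)$ for $j>1$. The map $g\mapsto\{(x,j):g(x)\ge j2^{-S}\}$ is a bijection from $\cF(Y,\Gamma_S)$ to the \emph{closed} vertex sets, those that no arc leaves. By~\eqref{eq:layers}, the objective is a constant plus the total weight of this set, for explicit real vertex weights. A closed set of minimum weight can be found by one minimum $s$--$t$ cut computation on the graph with a source and a sink added~\cite{Picard}. The graph has $O(nN^2)$ vertices, so this takes time $(nN)^{O(1)}$.
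\end{proof}

\section{Additional Related Work}\label{sec:related}

Without privacy, the connection between order-constrained separable optimization and minimum cuts is classical~\cite{Picard,HQ}. Kyng, Rao and Sachdeva~\cite{KRS} give fast algorithms for $\ell_p$ isotonic regression on general orders.

Objective perturbation was introduced for convex problems by Chaudhuri, Monteleoni and Sarwate~\cite{CMS}. It was carried over to discrete and non-convex problems in~\cite{NRW,NRVW}, and related noise shifts give private algorithms for minimum $s$--$t$ cut and multiway cut~\cite{DMN}. Our contribution on the algorithmic side is the construction and analysis of the features. The features $\Psi'$ are a two-dimensional form of the dyadic counts in the binary tree mechanism~\cite{DNPR,CSS}.

Bounds of the shape $\log m+\log^2n$ are familiar from the private release of interval counts~\cite{DNRR}. For prefix sums, the squared logarithm was recently shown to be necessary by Bairaktari, Dahl and Larsen~\cite{BDL} and by Harrison and Leeman~\cite{HL}. Those proofs, like the earlier bound for tree aggregation~\cite{GKKMW} and like ours, apply group privacy along a root-to-leaf path. They concern releasing all counts, whereas a regression algorithm releases only one good function, and we do not use their results. In Lemma~\ref{lem:square}, the random multiplicities $\mu$ play the role of the reduction to oblivious mechanisms in~\cite{BDKT}. The final comparison with independent bits is in the spirit of max-information bounds~\cite{DFHPRR}.

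\section{Conclusions}\label{sec:concl}

Over posets of size $N$ and width $w$ and over $L$-Lipschitz losses, the worst-case excess empirical risk of $\eps$-DP isotonic regression is $\Theta(L\cdot\rho_2(N,w,n))$. We attain this rate in polynomial time for bounded width. For unbounded width, our polynomial-time algorithm loses the square root of a logarithm in one term, and we do not know whether this can be avoided. On total orders our running time is polynomial in $m$, whereas that of~\cite{GKKM} is polynomial in $\log m$, so it would be useful to combine their speed with the optimal rate. It also remains to find the exact rate for each individual poset of large width.

\end{document}
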